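# Optimal Exact-Fit Recovery from Gaussian Measurements by Hybrid Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** Basis Pursuit explains $M$ noisy measurements exactly with at most $M$ atoms. We determine the smallest noise amplification that any decoder of this kind can have, and we attain it with a matching pursuit whose batch sizes decrease. Let $\Phi$ be an $M\times N$ Gaussian matrix with $L=\log(N/M)\to\infty$, and let $T=o(M/L^2)$. For each fixed signal $x$ and noise vector $w$, the error of our pursuit is at most $(1+o(1))(\|x-x_T\|_2+\|w\|_2/\sqrt{2L})$ with probability tending to one. Both constants are optimal among exact fits with $M$ atoms. For sparse signals in Gaussian noise, throughout the range where Wang, Donhauser and Yang determined the error of equality-constrained Basis Pursuit, our squared error is asymptotically half as large. After an opening run of OMP, about $\log M/\log\log N$ selection rounds suffice. When $\log N=M^{o(1)}$, we show that this number is also necessary for pursuits that never discard an atom.

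## 1. Introduction

Compressive sensing seeks to recover a nearly sparse signal $x\in\mathbb R^N$ from $M\ll N$ measurements

$$y=\Phi x+w, \tag{1.1}$$

where $w$ is noise. The two classical decoders are Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP), which minimizes $\|u\|_1$ subject to $\Phi u=y$.

Maleh [6] derived restricted isometry bounds for OMP and its $K$-fold version. His bound for OMP amplifies noise by roughly $\sqrt T$, where $T$ is the sparsity level. His experiments were more favorable than this suggests. In particular, a *hybrid* OMP that selects many atoms at first and fewer later outperformed BP. He also saw every greedy method break down when it selected too many atoms. He closed by predicting that an average-case analysis would favor matching pursuit. Zhang [14] removed the factor $\sqrt T$ by allowing $30T$ iterations, and Schnass [10] showed that either method can be the better one on average for sparse approximation.

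We compare the two approaches when both must fit the data exactly with $M$ atoms. This is the most dangerous setting for a greedy method, because it must invert a square matrix. BP, in contrast, is stable there [13]. Muthukumar et al. [9] studied BP and OMP run to completion. Their work and that of Chatterji and Long [3] show that the error of a sparse exact fit can decay only logarithmically in $N/M$. Wang, Donhauser and Yang [12] proved that the squared error of BP is $(1+o(1))\|w\|_2^2/\log(N/M)$ for Gaussian matrices, Gaussian noise and sufficiently sparse signals. To our knowledge, this is the best guarantee available for any exact fit with $M$ atoms.

We show that BP misses the optimum by a factor of two, and that a matching pursuit reaches it. All results concern Gaussian matrices with $N/M\to\infty$, and the upper bounds hold for each fixed signal and noise vector. Section 3 shows that halving the batch size in each round prevents the breakdown. Section 4 adds one non-orthogonal step and obtains the optimal constant. Section 5 proves matching lower bounds for the error and for the number of rounds.

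## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and put $s_{\min}(H)=\min_{\|v\|=1}\|Hv\|$. The best $T$-term approximation of $x$ is $x_T$. The vector $x|_S$ agrees with $x$ on $S$ and vanishes elsewhere. The columns of $\Phi$ indexed by $S$ form $\Phi_S$, and $\Pi_S$ projects onto the orthogonal complement of their span. The projection onto a subspace $E$ is $P_E$. The letters $c,C$ denote positive absolute constants.

The matrix $\Phi$ has independent $N(0,1/M)$ entries. The vectors $x$ and $w$ are arbitrary but do not depend on $\Phi$. Our algorithm opens with $T_0$ iterations of OMP, and we assume throughout that

$$M\to\infty,\qquad L=\log(N/M)\to\infty,\qquad T\ge1,\qquad T_0/T\to\infty,\qquad T_0L^2/M\to0. \tag{2.1}$$

Every $T=o(M/L^2)$ admits such a $T_0$. The single choice $T_0=\lceil M/L^3\rceil$ serves all $T=o(M/L^3)$. "With high probability" means with probability tending to one. We fix $0<\gamma<1$ and set

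$$\epsilon=\frac1{\log L},\qquad \eta=L^{-1/4},\qquad n=\left\lceil\frac{(1+\gamma)\log M}{\log\log N}\right\rceil+1. \tag{2.2}$$

**Definition 1:** An *exact fit with $s$ atoms* is a vector $\hat x$ with at most $s$ non-zero entries such that $\Phi\hat x=y$.

**Definition 2** ([6])**:** The *top-$K$ norm* is $\|v\|_{\mathrm{Top}K}=\max_{|B|\le K}\|v|_B\|$.

The algorithm is given in Table I. To *select $K$ atoms with $q$* means to add the $K$ unselected indices $j$ of a candidate set $\Omega$ for which $|\phi_j^*q|$ is largest.

| TABLE I: HYBRID MATCHING PURSUIT (HMP) |
|---|
| **INPUTS:** $y$, $\Phi$, $T_0$. |
| **STAGE 1:** Run $T_0$ iterations of OMP, obtaining an index set $S_0$, an estimate $\tilde x$ and a residual $r_0$. If $r_0=0$, return $\tilde x$. Draw $\Omega\subset\{1,\dots,N\}$ uniformly at random with $\lfloor N/L\rfloor$ elements. Put $d_0=M-T_0$. |
| **STAGE 2:** Select a set $B$ of $\lfloor(1-\epsilon)d_0\rfloor$ atoms with $r_0$. Let $b$ be the multiple of $(\Phi^*r_0)\vert_B$ for which $\langle r_0,\Phi b\rangle=\Vert r_0\Vert^2$. Select a set $B'$ of $\lfloor\epsilon d_0/2\rfloor$ atoms with $r'=r_0-\Pi_{S_0}\Phi b$. Put $S_1=S_0\cup B\cup B'$. |
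| **STAGE 3:** For $i=1,\dots,n+1$, put $d_i=M-\vert S_i\vert$ and $r_i=\Pi_{S_i}y$. Select a set $B_i$ of $K_i$ atoms with $r_i$, where $K_i=\lceil d_i/2\rceil$ for $i\le n$ and $K_{n+1}=d_{n+1}$. Put $S_{i+1}=S_i\cup B_i$. |
| **OUTPUT:** The exact fit $\hat x$ supported on the $M$ selected atoms. |

Omitting Stage 2 and taking $S_1=S_0$ gives an algorithm that we call *Halving OMP*. Neither algorithm uses the noise level. The random set $\Omega$ lets us treat arbitrary $x$ and $w$. It is unnecessary for sparse signals in Gaussian noise (Corollary 1).

Decreasing batch sizes come from Maleh's hybrid OMP [6], where they decrease linearly. The vector $b$ is a block version of a non-orthogonal matching pursuit step [7]. Estimating the signal first and then fitting the residual exactly is an idea from [9], where the second fit is dense.

We use two earlier theorems. First, Zhang [14, Corollary 2.1] proved that if the restricted isometry constant satisfies $\delta_{31k}\le1/3$, then for every $k$-sparse $v$ the OMP estimate after $30k$ iterations obeys

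$$\|v-\tilde x^{(30k)}\|\le C\max_{|S|\le31k}\|\Phi_S^*(y-\Phi v)\|. \tag{2.3}$$

Second, suppose that

$$\|x\|_0\le T\le \frac{cM}{L^5},\qquad w\sim N\Big(0,\frac{\sigma^2}{M}I\Big),\qquad CM\log^2M\le N\le e^{cM^{1/5}}, \tag{2.4}$$

with $\sigma>0$ and $w$ independent of $\Phi$. Then [12, Theorem 1] states that, with high probability,

$$\|x-\hat x_{\rm BP}\|^2=(1+o(1))\,\sigma^2/L. \tag{2.5}$$

## 3. Halving Orthogonal Matching Pursuit

In the proofs we replace $\Phi$ and $y$ by $A=\sqrt M\Phi$ and $Y=\sqrt My$, and scale the residuals accordingly. Selections and estimates are unchanged. The columns of $A$ are $a_j$, and $\hat r=r/\|r\|$. Let $Q_S$ project onto the orthogonal complement of the span of $Y$ and the columns of $A_S$. If $r=\Pi_SY\ne0$, then

$$\Pi_S=\hat r\hat r^*+Q_S. \tag{3.1}$$

We write $\xi_S=x-x|_S$ and $\xi=\xi_{S_0}$.

We need four lemmas. The first collects standard facts (see [4], [8]).

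**Lemma 1:** Let $G\in\mathbb R^{m\times k}$ and $g\in\mathbb R^P$ have independent standard Gaussian entries.

(i) With probability at least $1-2e^{-t^2/2}$, we have $s_{\min}(G)\ge\sqrt m-\sqrt k-t$ and $\|G\|\le\sqrt m+\sqrt k+t$.

(ii) As $P/K\to\infty$, we have $\mathbb E\|g\|_{\mathrm{Top}K}=(1+o(1))\sqrt{2K\log(P/K)}$. For fixed $v$, the mean of $\|g+v\|_{\mathrm{Top}K}$ is at least $\mathbb E\|g\|_{\mathrm{Top}K}$, and a deviation from that mean by more than $t$ has probability at most $2e^{-t^2/2}$.

The comparison of means in (ii) follows from symmetry and the triangle inequality.

**Lemma 2:** Let $K$ be deterministic, with $K\ge\epsilon M/8$ and $K=O(M)$. Let $\Omega$ be as in Table I, or the full index set. With high probability, uniformly over unit vectors $q\in\mathbb R^M$,

$$\|A_\Omega^*q\|_{\mathrm{Top}K}=(1+o(1))\sqrt{2KL}. \tag{3.2}$$

In particular, every submatrix of $A_\Omega$ with $K$ columns has norm at most $(1+o(1))\sqrt{2KL}$.

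*Proof.* This is Milman's net argument [8]. We have $\log(|\Omega|/K)=(1+o(1))L$. For fixed $q$, a deviation of $\epsilon\sqrt{KL}$ from the mean has probability at most $2e^{-\epsilon^3ML/16}$. The sphere has an $\epsilon$-net with at most $(3/\epsilon)^M$ points, and $\epsilon^3L\gg\log(3/\epsilon)$. Thus (3.2) holds on the net. It extends to the sphere because its left side is a seminorm in $q$. □

Put $\theta^2=T_0\log(eN/T_0)/M$. By (2.1),

$$\theta^2\le T_0L/M+C\sqrt{T_0/M}=o(1/L).$$

**Lemma 3:** With high probability,

$$\|x-\tilde x\|\le(1+o(1))\|x-x_T\|+C\theta\|w\|, \tag{3.3}$$

$$\|r_0\|\le(1+o(1))\sqrt M\,\big(\|x-x_T\|+\|w\|\big), \tag{3.4}$$

$$\|A\xi\|\le2\sqrt M\|\xi\|,\qquad \|\xi|_\Omega\|\le\eta\|\xi\|. \tag{3.5}$$

Moreover, with high probability, if the selected square matrix is invertible and $f=\hat x-\hat x|_{S_0}$, then

$$\|\hat x-\tilde x\|\le(1+o(1))\|f\|. \tag{3.6}$$

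*Proof.* There are at most $e^{\theta^2M}$ sets $S$ with $|S|\le T_0$. For fixed $v$, the vector $e_S=\Phi(v-v|_S)+w$ is independent of $\Phi_S$. A union bound shows that, except with probability $Ce^{-\theta^2M}$, we have $\delta_{T_0}\le1/3$ and, for all these $S$,

$$\|\Phi(v-v|_S)\|\le(1+C\theta)\|v-v|_S\|,\qquad\|\Phi_S^*e_S\|\le C\theta\|e_S\|. \tag{3.7}$$

Let $J=\lfloor\log_{32}(T_0/T)\rfloor$, so that $J\to\infty$ and $J\le\theta^2M$. Apply (3.7) to $v=x$ and to $v=x-x_k$ for $k=32^jT$, $0\le j<J$.

One of these $k$ satisfies $\|x_{32k}-x_k\|^2\le\|x-x_T\|^2/J$. For this $k$ and $|S|\le31k$, split $x-x_k$ into its parts on and off $S$. This gives

$$\|\Phi_S^*(y-\Phi x_k)\|\le\tfrac43\|x_{32k}-x_k\|+C\theta\big(\|x-x_T\|+\|w\|\big).$$

Since $\tilde x^{(30k)}$ is supported on $S_0$, (2.3) yields

$$\|\xi\|\le\|x-\tilde x^{(30k)}\|\le(1+o(1))\|x-x_T\|+C\theta\|w\|.$$

Now $\tilde x-x|_{S_0}=\Phi_{S_0}^\dagger(\Phi\xi+w)$ and $\|r_0\|\le\sqrt M\|\Phi\xi+w\|$. Hence (3.7) gives (3.3), (3.4) and the first part of (3.5). The second part follows from Markov's inequality, because the mean of $\|\xi|_\Omega\|^2$ over $\Omega$ is at most $\|\xi\|^2/L$.

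For (3.6), fix $\Omega$ and a set $S$ of size $T_0$, and run the later stages from $S$. The resulting vector $f$ is a function of $\Pi_SA_{S^c}$ and $\Pi_SY$. Given $A_S$, these are independent of $(I-\Pi_S)A_{S^c}$. Thus $\|(I-\Pi_S)Af\|^2$ is $\|f\|^2$ times a $\chi^2_{T_0}$ variable. By a union bound, it is at most $C\theta^2M\|f\|^2$ for every $S$. Finally, $\hat x|_{S_0}-\tilde x=-A_{S_0}^\dagger Af$, which therefore has norm at most $C\theta\|f\|$. □

The *history* of the algorithm consists of $\Omega$, the vector $Ax$, the selected columns, and the products $A^*q$ computed so far. We call these vectors $q$ the *queries*. The history after Stage 1 determines whether (3.5) holds. Through the end of Section 4 we assume that it does.

**Lemma 4:** Consider any time after Stage 1, with selected set $S$. Let $E$ be a subspace that is determined by the history and orthogonal to all queries made so far. In an orthonormal basis of $E$, every $v$ vanishing on $S$ satisfies

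$$P_EAv=Gv+\frac{\langle\xi_S,v\rangle}{\|\xi_S\|^2}\big(P_EA\xi_S-G\xi_S\big). \tag{3.8}$$

Given the history, $G$ is a standard Gaussian matrix independent of $(I-P_E)A$. The last term is absent if $\xi=0$.

Suppose also that $\kappa^2\ge\dim E$ and $\|P_EA\xi_S\|\le\kappa\|\xi\|$. Then, except with conditional probability $e^{-c\kappa^2}$, the last term has norm at most $C\eta\kappa\|v\|$ for all $v$ supported on $\Omega\setminus S$.

*Proof.* We use Gaussian conditioning as in [1], [2]. Let $V$ be the span of the queries, and let $W$ be the span of $x$ and the coordinate vectors indexed by $S$. Each observation is a linear function of $A$ chosen from the earlier observations. By induction, given the history, the block $(I-P_V)A(I-P_W)$ is standard Gaussian and the rest of $A$ is known.

Define $G=P_EA$ on $W^\perp$, and extend it to $W$ by independent Gaussian variables. If $v$ vanishes on $S$, then $P_Wv=\langle\xi_S,v\rangle\xi_S/\|\xi_S\|^2$, which gives (3.8). Since $S\setminus S_0\subset\Omega$, (3.5) implies $\|\xi_S\|\ge\|\xi\|/2$. It also gives $|\langle\xi_S,v\rangle|\le\eta\|\xi\|\|v\|$ for $v$ supported on $\Omega\setminus S$. Finally, $\|G\xi_S\|\le2\kappa\|\xi_S\|$ with the stated probability. □

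The next proposition bounds the cost of completing a fit by halving.

**Proposition 1:** Consider either algorithm, on the event that $Y$ and the columns of $A_{S_1}$ are linearly independent. Except with probability $o(1)$, the selected square matrix is invertible, and the part $f_1$ of $\hat x$ supported on the Stage 3 atoms satisfies

$$\|f_1\|\le\frac{C\|r_1\|}{\sqrt{Ld_1}}. \tag{3.9}$$

*Proof.* We have $d_1\ge\epsilon M/3$ and $2^n=M^{o(1)}$, so $d_{n+1}\to\infty$. Put $z_i=A^*\hat r_i$, $Q_i=Q_{S_i}$ and $H_i=Q_iA_{B_i}$.

*Step 1: Each round reduces the residual.* We show by induction that

$$\|Q_iA\xi\|\le C\sqrt{d_i/\epsilon}\,\|\xi\|,\qquad \|z_i|_{B_i}\|\ge c\sqrt{d_i(L+i)}\qquad(i\le n+1), \tag{3.10}$$

$$\sqrt{d_i}/5\le s_{\min}(H_i)\le\|H_i\|\le2\sqrt{d_i}\qquad(i\le n). \tag{3.11}$$

The induction step for round $i$ will fail with conditional probability at most $Ce^{-c\sqrt{d_i}}$. These probabilities sum to $o(1)$.

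For $i=1$, (3.10) follows from (3.5) and Lemma 2, since $z_1$ vanishes on $S_1$. Assume (3.10) for some $i\le n$. Every query so far lies in the span of $Y$ and the selected columns. Lemma 4 therefore applies to the range of $Q_i$ with $\kappa=\sqrt{d_i}/\epsilon$. Its error term has norm $o(\sqrt{d_i})$, so Lemma 1 gives (3.11).

Let $v$ be the multiple of $z_i|_{B_i}$ with $\langle z_i,v\rangle=\|r_i\|$. By (3.1), $r_i-\Pi_{S_i}Av=-H_iv$. Least squares does at least as well, so $\rho_i=\|r_{i+1}\|/\|r_i\|$ satisfies

$$\rho_i\,\|z_i|_{B_i}\|\le2\sqrt{d_i},\qquad \rho_i\le\frac C{\sqrt{L+i}}\le\frac12. \tag{3.12}$$

Injectivity of $H_i$ keeps $Y$ and the selected columns independent. As in [5], the identity $\langle r_{i+1},r_i\rangle=\|r_{i+1}\|^2$ gives

$$\hat r_{i+1}=\rho_i\hat r_i+\sqrt{1-\rho_i^2}\;u_i, \tag{3.13}$$

where $u_i$ is a unit vector in the range of $H_i$.

By (3.8), $H_i$ is exactly Gaussian on vectors orthogonal to $\xi|_{B_i}$. Its range thus contains a uniformly random subspace of dimension $K_i-1$ of the range of $Q_i$, which has dimension $d_i-1$. Concentration of random projections gives

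$$\|Q_{i+1}A\xi\|^2\le(1+d_i^{-1/4})\frac{d_{i+1}}{d_i}\|Q_iA\xi\|^2.$$

The product of the factors $1+d_i^{-1/4}$ tends to one, which proves the first bound in (3.10).

Now condition on the history just before the query $r_{i+1}$. We have

$$\|Q_iA\xi_{S_{i+1}}\|\le\|Q_iA\xi\|+\|H_i\|\,\|\xi\|\le\kappa\|\xi\|. \tag{3.14}$$

Apply Lemma 4 to the line spanned by $u_i$. On $\Omega\setminus S_{i+1}$, the vector $A^*u_i$ is a standard Gaussian vector plus an error of norm $o(\sqrt{d_i})$. The other term of $z_{i+1}$ arising from (3.13) is fixed by the history. Since $\log((|\Omega|-M)/K_{i+1})\ge c(L+i+1)$, Lemma 1(ii) proves the second bound in (3.10).

*Step 2: Later batches interact weakly with earlier ones.* Let $E_i$ be the orthogonal complement of $u_i$ in the range of $H_i$. It is orthogonal to $r_{i+1}$ by (3.13), so it lies in the span of the columns of $A_{S_{i+1}}$. Given the history just before the query $r_{i+1}$, all later selections are consequently functions of $(I-P_{E_i})A$. They are therefore independent of the matrix $G$ that Lemma 4 provides for $E_i$.

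Let $B_{>i}$ be the union of the later batches. Both $\dim E_i$ and $|B_{>i}|$ are at most $d_i/2$. By (3.14) and Lemmas 1 and 4, except with probability $Ce^{-cd_i}$,

$$\|P_{E_i}A_{B_{>i}}\|\le2\sqrt{d_i}. \tag{3.15}$$

*Step 3: The last round.* Write $d=d_{n+1}$. Choose an orthonormal basis of $\mathbb R^{B_{n+1}}$ whose first vector is parallel to $\xi|_{B_{n+1}}$, or arbitrary if that vector is zero. By Lemma 4, $H_{n+1}=[p,\ G]$, where $G$ is a square standard Gaussian matrix independent of $p$. With high probability, $\sqrt d/2\le\|p\|\le2\sqrt d$.

Given $p$, we may write $G^{-1}p=\|p\|\varphi/g$, with $\varphi$ uniform on the unit sphere and $g$ an independent standard Gaussian variable. To see this, rotate $p$ onto the first axis and let $\varphi$ be a unit normal, with random sign, to all rows of $G$ except the first. Hence the kernel of $H_{n+1}$ is spanned by $\nu=(g/\|p\|,-\varphi)$, and $\|\nu\|\le2$ with high probability.

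Write $z_{n+1}|_{B_{n+1}}=(\zeta,\zeta')$ in the same basis. Then

$$\langle z_{n+1},\nu\rangle=\zeta g/\|p\|-\langle\zeta',\varphi\rangle.$$

The two terms are independent. Their densities are bounded by $C\sqrt d/|\zeta|$ and $C\sqrt d/\|\zeta'\|$, respectively. By (3.10), at least one of these bounds is at most $C$. Thus $|\langle z_{n+1},\nu\rangle|\ge2/\log M$ with high probability. In particular, the selected square matrix is invertible.

Let $f_i$ be the restriction of $\hat x$ to $B_i\cup\dots\cup B_{n+1}$. Projecting $A\hat x=Y$ gives

$$\Pi_{S_i}Af_i=r_i. \tag{3.16}$$

For $i=n+1$, this means $f_{n+1}=\|r_{n+1}\|\,\nu/\langle z_{n+1},\nu\rangle$. Therefore

$$\|f_{n+1}\|\le\|r_{n+1}\|\log M. \tag{3.17}$$

*Step 4: Back-substitution costs a constant factor per round.* Let $i\le n$. Applying $Q_i$ to (3.16) gives

$$H_i(f_i-f_{i+1})=-Q_iAf_{i+1}.$$

This vector lies in the range of $H_i$. Its component in $E_i$ has norm at most $2\sqrt{d_i}\|f_{i+1}\|$ by (3.15). For its component along $u_i$, (3.13) and (3.16) yield

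$$\sqrt{1-\rho_i^2}\,\langle u_i,Af_{i+1}\rangle=\|r_{i+1}\|-\rho_i\langle z_i,f_{i+1}\rangle.$$

The vector $f_{i+1}$ is supported on at most $K_i$ atoms, all of which were candidates in round $i$. Greedy selection and (3.12) imply

$$\rho_i|\langle z_i,f_{i+1}\rangle|\le\rho_i\|z_i|_{B_i}\|\,\|f_{i+1}\|\le2\sqrt{d_i}\|f_{i+1}\|.$$

Together with (3.11), this gives $\|f_i\|\le C\|f_{i+1}\|+C\|r_{i+1}\|/\sqrt{d_i}$. Iterating and using (3.17),

$$\|f_1\|\le\sum_{i=1}^n\frac{C^i\|r_{i+1}\|}{\sqrt{d_i}}+C^n\|r_{n+1}\|\log M. \tag{3.18}$$

By (3.12) and $d_{i+1}\ge d_i/3$, the sum is at most $C\|r_1\|/\sqrt{Ld_1}$. For the last term, note that $L+i\ge(i/n)(L+n)$ and $L+n\ge\log N/\log\log N$. Hence

$$\sum_{i=2}^n\log(L+i)\ge(1-o(1))(n-1)\log\log N.$$

By (2.2) and (3.12), the last term of (3.18) is eventually at most $\|r_1\|L^{-1/2}M^{-1/2-\gamma/3}$. This proves (3.9). □

**Theorem 1:** Under (2.1), with high probability, Halving OMP returns an exact fit with $M$ atoms such that

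$$\|x-\hat x\|\le(1+o(1))\|x-x_T\|+\frac{C\|w\|}{\sqrt{\log(N/M)}}. \tag{3.19}$$

*Proof.* If $r_0=0$, use (3.3). Otherwise apply Proposition 1 with $r_1=r_0$ and $d_1\ge M/2$, and combine it with (3.3), (3.4) and (3.6). □

## 4. Hybrid Matching Pursuit

The optimal constant requires spreading the fit over nearly all $M$ atoms. The vector $b$ does this. A least squares fit on the nearly square batch $B$ would disturb $b$ severely. Stage 2 instead spends a small second batch on cancelling the error that $b$ leaves. We show that the final exact fit then stays close to $b$.

**Theorem 2:** Under (2.1), with high probability, HMP returns an exact fit with $M$ atoms such that

$$\|x-\hat x\|\le(1+o(1))\left(\|x-x_T\|+\frac{\|w\|}{\sqrt{2\log(N/M)}}\right). \tag{4.1}$$

It uses at most $n+3$ selection rounds after Stage 1.

*Proof.* By (3.3), we may assume $r_0\ne0$. Write $\Pi=\Pi_{S_0}$, $z=A^*\hat r_0$ and $H=Q_{S_0}A_B$. Each estimate below holds with high probability.

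*Step 1: The two batches.* Lemma 2 gives

$$\|b\|=\frac{\|r_0\|}{\|z|_B\|}=(1+o(1))\frac{\|r_0\|}{\sqrt{2ML}}. \tag{4.2}$$

Apply Lemmas 1 and 4 with $\kappa=2\sqrt M$. Since $\eta=o(\epsilon)$,

$$c\epsilon\sqrt M\le s_{\min}(H)\le\|H\|\le3\sqrt M. \tag{4.3}$$

By (3.1), $r'=-Hb$. Put $u=r'/\|r'\|$ and $z'=A^*u$. The vector $z'$ vanishes on $S_0$, and $\|z'|_B\|\le\|H\|$. Lemma 2 therefore gives

$$\|z'|_{B'}\|\ge(1-o(1))\sqrt{\epsilon ML}-3\sqrt M\ge c\sqrt{\epsilon ML}. \tag{4.4}$$

Let $F$ be the orthogonal complement of $u$ in the range of $Q_{S_0}$. It is orthogonal to all queries up to and including $r'$, and it contains the range of $Q_{S_0\cup B}$. Also, $\|P_FA\xi_{S_0\cup B}\|\le5\sqrt M\|\xi\|$ by (3.5) and (4.3). Lemmas 1 and 4 give

$$\|P_FA_{B'}\|\le2\sqrt M,\qquad s_{\min}(Q_{S_0\cup B}A_{B'})\ge c\sqrt{\epsilon M}. \tag{4.5}$$

The lower bounds in (4.3) and (4.5) show that the independence hypothesis of Proposition 1 holds.

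*Step 2: A nearly exact fit close to $b$.* Let $b'$ be the multiple of $z'|_{B'}$ with $\langle z',b'\rangle=\|r'\|$. By (4.3) and (4.4),

$$\|b'\|\le C\|b\|/\sqrt{\epsilon L}. \tag{4.6}$$

The components of $\Pi Ab$ and $\Pi Ab'$ along $u$ cancel, so

$$\Pi A(b+b')=\big(\|r_0\|+\langle z,b'\rangle\big)\hat r_0+P_FAb'.$$

Greedy selection gives $\|z|_{B'}\|\le\|z|_B\|$, and hence $|\langle z,b'\rangle|\le\|r_0\|\|b'\|/\|b\|$. Set

$$v=\frac{\|r_0\|}{\|r_0\|+\langle z,b'\rangle}\,(b+b').$$

Then

$$\|v-b\|\le C\|b'\|,\qquad \|r_1\|\le\|r_0-\Pi Av\|\le C\sqrt M\|b'\|. \tag{4.7}$$

*Step 3: The two batches together are well conditioned.* We claim that

$$s_{\min}(\Pi A_{B\cup B'})\ge c\epsilon^{3/2}\sqrt M. \tag{4.8}$$

Let $e$ be supported on $B\cup B'$, with $\|\Pi Ae\|\le1$. The second bound in (4.5) gives $\|e|_{B'}\|\le C/\sqrt{\epsilon M}$. The first then gives $\|P_FH(e|_B)\|\le C/\sqrt\epsilon$.

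Since $u$ is parallel to $Hb$, there is a scalar $\lambda$ with $P_FH(e|_B)=H(e|_B-\lambda b)$. By (4.3) and the bound on $e|_{B'}$,

$$\|e-\lambda b\|\le C\epsilon^{-3/2}/\sqrt M.$$

Finally, $|\langle z,e\rangle|\le1$, $\langle z,b\rangle=\|z|_B\|\|b\|$ and $\|z|_{B\cup B'}\|\le\sqrt2\|z|_B\|$. Hence

$$\|\lambda b\|\le1/\|z|_B\|+\sqrt2\,\|e-\lambda b\|,$$

which proves (4.8).

*Step 4: Completing the fit.* Proposition 1 and (4.7) give $\|f_1\|\le C\|b'\|/\sqrt{\epsilon L}$. By Lemma 2,

$$\|Af_1\|\le2\sqrt{ML}\,\|f_1\|\le C\sqrt{M/\epsilon}\,\|b'\|.$$

Let $h=\hat x|_{B\cup B'}$. Since $\Pi A(h+f_1)=r_0$, we have

$$\Pi A(h-v)=(r_0-\Pi Av)-\Pi Af_1.$$

Thus (4.7) and (4.8) give $\|h-v\|\le C\epsilon^{-2}\|b'\|$. The part $f=h+f_1$ of $\hat x$ outside $S_0$ therefore satisfies

$$\|f-b\|\le C\epsilon^{-5/2}L^{-1/2}\|b\|=o(\|b\|).$$

Combining this with (4.2), (3.3), (3.4), (3.6) and $\theta=o(L^{-1/2})$ proves (4.1). □

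**Corollary 1:** Let $x$ be $T$-sparse, and let $w\sim N(0,\sigma^2I/M)$ be independent of $\Phi$, with $\sigma>0$. Then Theorems 1 and 2 also hold with $\Omega=\{1,\dots,N\}$.

*Proof.* The randomness of $\Omega$ was used only for (3.5). The other parts of Lemma 3 hold conditionally on $w$. In Lemma 4 and its applications, append to $A$ the Gaussian column $\sqrt Mw/\sigma$, which is never a candidate, and append the entry $\sigma$ to $x$. By (3.3), the extended vector $\xi$ satisfies $\|\xi|_\Omega\|\le C\theta\sigma\le\eta\|\xi\|$. It also satisfies $\|A\xi\|\le2\sqrt M\|\xi\|$ with high probability. Thus (3.5) holds for the extended problem. □

A larger supply of atoms reduces the error further and makes Stage 3 unnecessary.

**Corollary 2:** Fix $\alpha>1$. Under (2.1), a variant of HMP returns, with high probability, an exact fit with $\alpha M$ atoms that satisfies (4.1) with $2\log(N/M)$ replaced by $2\alpha\log(N/M)$.

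*Proof.* Constants may now depend on $\alpha$. Run Stage 2 with $\lfloor\alpha M\rfloor-T_0$ in place of $d_0$ in the batch sizes. Then $\|b\|=(1+o(1))\|r_0\|/\sqrt{2\alpha ML}$. Step 2 above used only (4.4) and the upper bounds in (4.3) and (4.5), so it still applies.

The restriction of $H$ to $b^\perp$ now has $d_0-1$ rows and at least $(1+c)d_0$ columns. By Lemmas 1 and 4, it has a right inverse of norm at most $C/\sqrt M$. Fit the component of $r_0-\Pi Av$ along $\hat r_0$ by a multiple of $b$, and fit what remains with this right inverse. The total correction to $v$ has norm $O(\|b'\|)=o(\|b\|)$. Complete the fit by least squares on $S_0$. The proof of (3.6) applies unchanged, and Lemma 3 gives the result. □

## 5. Lower Bounds and Comparison with Basis Pursuit

The coefficient of $\|x-x_T\|$ in (4.1) cannot be reduced. If all entries of $x$ are equal, every estimate with $M$ atoms has error at least $\sqrt{1-M/N}\,\|x\|$. The noise coefficient is optimal as well. The following short argument gives the sharp constant in lower bounds of the type found in [3], [9].

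**Theorem 3:** Fix $\alpha\ge1$ and assume (2.1). With high probability, for all $T$-sparse $x$, all $w$, and all exact fits $\hat x$ with $\alpha M$ atoms,

$$\|x-\hat x\|\ge(1-o(1))\frac{\|w\|}{\sqrt{2\alpha\log(N/M)}}. \tag{5.1}$$

*Proof.* We have $w=\Phi(\hat x-x)$, and $\hat x-x$ has at most $\alpha M+T$ non-zero entries. Apply the last assertion of Lemma 2 to the full index set. □

**Corollary 3:** Assume (2.4) and take $T_0=\lceil M/L^3\rceil$. Then, in probability,

$$\frac{\|x-\hat x_{\rm HMP}\|^2}{\|x-\hat x_{\rm BP}\|^2}\longrightarrow\frac12. \tag{5.2}$$

*Proof.* Condition (2.1) holds, and $\|w\|/\sigma\to1$ in probability. Combine Theorems 2 and 3 with (2.5). □

We finally show that the number of rounds is optimal. The lower bound permits arbitrary queries, selection rules and batch sizes.

**Definition 3:** An *$m$-round pursuit* first performs $T_0$ iterations of OMP. In each of $m$ further rounds it chooses a vector $q$, learns $\Phi^*q$, and then selects any set of new atoms and reads their columns. Its choices may be random and may depend on everything it has seen. It selects at most $M$ atoms in total.

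**Theorem 4:** Assume (2.1), or assume $M,L\to\infty$ and $T_0=0$. Suppose that $\log N=M^{o(1)}$, $x=0$ and $w\ne0$. Consider any $m$-round pursuit with

$$m\le(1-\gamma)\frac{\log M}{\log\log N}.$$

With high probability, every exact fit supported on its selected atoms satisfies

$$\|x-\hat x\|\ge M^{\gamma/2-o(1)}\|w\|. \tag{5.3}$$

*Proof.* By enlarging the last batch, we may assume that exactly $M$ atoms are selected. Let $U$ be the span of $Y$ and the columns of $A_{S_0}$, and reveal $A^*q$ for every $q\in U$. We may then take all later queries to be orthonormal and orthogonal to $U$. Let $\mathcal R$ be the range of $\Pi_{S_0}$. Let $V\subset\mathcal R$ be the span of $r_0$ and the later queries made so far, so that $\dim V\le m+1$. By the conditioning argument of Lemma 4, the components of the unselected columns in $\mathcal R\cap V^\perp$ are independent standard Gaussian vectors, given the history.

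By (3.7), $\|r_0\|\ge\sqrt M\|w\|/2$ with high probability. If $j\notin S_0$, then OMP run without column $j$ produces the same $r_0$, and that run is independent of $a_j$. A union bound gives $\|A^*\hat r_0\|_\infty\le2\sqrt{\log N}$. Each later query reveals one new standard Gaussian coordinate of every unselected column. Since $m\le\log N$, with high probability we have, at all times,

$$\|P_Va_j\|^2\le C\log N\quad\text{for every unselected }j. \tag{5.4}$$

Put $D=4\lceil\log N\rceil$. Interrupt the run when exactly $M-D$ columns have been read, splitting a batch if necessary. Let $S_*$ be the corresponding index set, and put $r_*=\Pi_{S_*}Y$.

*Step 1: The residual $r_*$ is large.* Consider a round that adds a batch $B$ of $K$ atoms to $S$, before the interruption. Write $d=M-|S|$, $d'=d-K\ge D$ and $r=\Pi_SY$, and let $r_+$ be the new residual. Let $E=\Pi_SV$, which contains $r$. Let $E'$ be its orthogonal complement in the range of $\Pi_S$, and note that $E'\perp V$.

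Given the history, $G=P_{E'}A_B$ is standard Gaussian. It is independent of $Z=P_EA_B$, because $P_E(I-P_V)P_{E'}=0$. Under (5.4), $\mathbb E\|Z\|_F^2\le CK\log N$. Least squares gives

$$\|r_+\|^2=r^*\big(I+Z(G^*G)^{-1}Z^*\big)^{-1}r\ge\frac{\|r\|^2}{1+\operatorname{tr}\big(Z(G^*G)^{-1}Z^*\big)}.$$

The inverse Wishart mean is $\mathbb E(G^*G)^{-1}=I/(d'-\dim E-1)\preceq2I/d'$. Therefore, conditionally on the history,

$$\mathbb E\,\frac{\|r\|^2}{\|r_+\|^2}\le1+\frac{CK\log N}{d'}\le\frac d{d'}\,C\log N.$$

Multiply these conditional bounds, discarding a run as soon as it violates (5.4). The factors $d/d'$ telescope to at most $M/D$. By Markov's inequality, with high probability,

$$\|r_*\|^2\ge\frac{\|r_0\|^2}{M(C\log N)^m}\ge M^{-1+\gamma-o(1)}\|w\|^2. \tag{5.5}$$

Let $h=\hat x-\hat x|_{S_*}$, which has at most $D$ non-zero entries. By (5.4) and a Gaussian union bound, $\|A^*\hat r_*\|_\infty\le C\sqrt{\log N}$. Since $\|r_*\|=\langle\hat r_*,Ah\rangle$,

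$$\|h\|\ge\frac{\|r_*\|}{C\sqrt{D\log N}}. \tag{5.6}$$

*Step 2: Back-substitution amplifies $h$.* Whenever a column is read after Stage 1, take its projection onto $\mathcal R$ and replace the component in the current $V$ by an independent standard Gaussian vector. The resulting vectors are independent standard Gaussian vectors in $\mathcal R$. Append $D$ more to obtain a square Gaussian matrix $\widetilde G$ of order $d_0$. Take $V$ as it stands at the interruption. Every $q\in\mathcal R\cap V^\perp$ then satisfies $\|A_{S_*}^*q\|\le\|\widetilde G^*q\|$.

Szarek [11] proved that, for $j\le d_0/2$, the $j$th smallest singular value of $\widetilde G$ is at most $Cj/\sqrt{d_0}$, except with probability $Ce^{-cj^2}$. Take $j=2D^3$, and intersect the span of the corresponding $j$ left singular vectors with $V^\perp$. We obtain a subspace $F\subset\mathcal R\cap V^\perp$ of dimension $D^3$ with

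$$\|P_FA_{S_*}\|\le CD^3/\sqrt M.$$

Given the history and the auxiliary vectors, the unread columns have independent standard Gaussian projections onto $F$. There are at most $N^D$ sets of $D$ such columns, and $D^3\gg D\log N$. By Lemma 1, every corresponding projected submatrix has $s_{\min}\ge1$ with high probability. Since $P_FY=0$,

$$\|h\|\le\|P_FAh\|=\|P_FA(\hat x|_{S_*})\|\le\frac{CD^3}{\sqrt M}\|\hat x\|.$$

Together with (5.5), (5.6) and $D=M^{o(1)}$, this proves (5.3). □

Since $\gamma$ is arbitrary, Theorems 2 and 4 locate a sharp transition at $\log M/\log\log N$ rounds when $\log N=M^{o(1)}$. Slightly below it, every pursuit in Definition 3 that fits the data amplifies noise by a power of $M$. Slightly above it, HMP suppresses noise as well as any exact fit with $M$ atoms.

## 6. Conclusion

For Gaussian measurements under (2.1), the best noise factor of an exact fit with $M$ atoms is $(1+o(1))/\sqrt{2\log(N/M)}$. A matching pursuit with decreasing batches attains this factor, with an asymptotically minimal number of rounds after its opening stage when $\log N=M^{o(1)}$. Under (2.4), its squared error is asymptotically half that of equality-constrained Basis Pursuit. This gives a precise form of the average-case advantage predicted in [6], for a hybrid pursuit rather than for plain OMP.

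The results measure the cost of fitting the data exactly with few atoms. Decoders that leave a residual, including Stage 1 alone, can have smaller error. The $o(1)$ terms decay slowly, so we make no claim about problems of moderate size. The optimal constant for a fixed ratio $N/M$, and the extension to non-Gaussian matrices, are not settled here.
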